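\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RRR}{\mathcal{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\coBH}{\mathsf{coBH}}
\newcommand{\Wone}{\mathsf{W[1]}}

\title{Resilient Thiele Committees:\\ Approximation Thresholds and the Boolean Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee wins an election, and then the ballots change. Can it be made a winner again by replacing at most $\ell$ members? Zech, Boehmer, Elkind and Teh showed that this question is $\coNP$-hard for every Thiele rule except Approval Voting. We strengthen their dichotomy in two ways. First, we allow a positive answer whenever $\ell$ replacements recover a $\gamma$ fraction of the optimal score. For every Thiele rule and every fixed $\ell$, this problem is tractable if $\gamma$ is at most the Poisson concavity ratio $\alpha$ of the rule, and $\coNP$-hard otherwise. If the number of changed approvals is at most $\eps$ times the old winning score, the threshold becomes $\max\{\alpha,1-\eps\}$ for geometrically dominant rules (such as Proportional Approval Voting and Chamberlin--Courant), and for all rules when $\eps$ is small enough. Second, we classify the exact problem when $\ell$ is part of the input, at most $r$ approvals change, and ballots have size at most $b$, for fixed $r$ and $b$. Unless the rule acts as Approval Voting on such ballots, the problem is complete for the class $\coBH_{2qr}$ of the Boolean hierarchy, where $q$ is the least common denominator of the first $b$ weights. We also show that the exact problem is fixed-parameter tractable in the number of voters for all Thiele rules.
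\end{abstract}

\section{Introduction}
A housing cooperative elects its board by approval ballots every spring. Training a new board member is expensive, so when the ballots come in, the secretary wants to know whether the sitting board, perhaps with a few replacements, is still a winner.

Two things ought to make her task easier than evaluating an election from scratch. She knows that the board was optimal last year, and that few residents have changed their minds since. She may also be willing to err in borderline cases: keeping a board that achieves $95\%$ of the optimal score does little harm, as long as she never dismisses a winning board and never keeps a poor one.

The exact version of her question is the \textsc{Resilient Committee Elections} (RCE) problem of Zech, Boehmer, Elkind and Teh~\cite{ZBET}. Their main result~\cite[Theorem~3.3]{ZBET} is a dichotomy for Thiele rules. RCE is easy for Approval Voting (AV). For every other Thiele rule it is $\coNP$-hard, and $\mathsf{coW[1]}$-hard in the committee size $k$, already when one approval changes. In their hard instances, however, the old committee misses the optimum by at most one point, so the result leaves open whether a small tolerance removes the difficulty. It also comes without a matching upper bound.

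\paragraph{Our Contributions}
In Section~\ref{sec:threshold} we turn the dichotomy into a threshold. Given a tolerance $\gamma\le 1$, an algorithm must accept if $\ell$ replacements produce a winner, but it only has to reject if they cannot produce a $\gamma$ fraction of the optimal score. We show that, for every Thiele rule and every fixed $\ell$,
\[
\text{the problem is in $\mathsf P$ if }\gamma\le\alpha,\qquad\text{and $\coNP$-hard if }\gamma>\alpha,
\]
where $\alpha$ is the Poisson concavity ratio of the rule. Since $\alpha=1$ only for AV, the case $\gamma=1$ is the $\mathsf P$ versus $\coNP$-hard dichotomy of Zech et al. For Proportional Approval Voting (PAV) we have $\alpha\approx 0.7965$, and for the Chamberlin--Courant rule (CCAV) we have $\alpha=1-1/e$. Thus, under PAV, it is hard to tell a board that still wins from one that has fallen below $80\%$ of the optimum.

We then bound the number of changed approvals by $\eps$ times the old winning score. Keeping the old committee now guarantees a $1-\eps$ fraction of the optimum, and we prove that the threshold is $\max\{\alpha,1-\eps\}$. This holds for all $\eps>0$ if the rule is geometrically dominant, as PAV and CCAV are. For the remaining rules we prove it when $\eps$ is sufficiently small or at least $1$.

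In Section~\ref{sec:exact} we return to the exact problem, with $\ell$ in the input and a fixed bound $r$ on the number of changes. If the weights of the rule that matter for the permitted ballot size are not all $1$ and have a least common denominator $q$, then RCE is $\coBH_{2qr}$-complete. For example, with one changed approval it is $\mathsf{coDP}$-complete for CCAV, and $\coBH_{12}$-complete for PAV with ballots of size at most three. Hardness holds even for deciding whether a single incumbent can stay.

Section~\ref{sec:param} gives parameterized versions of both results. It also shows that RCE is fixed-parameter tractable in the number of voters for every Thiele rule, which Zech et al.\ proved for CCAV and left open in general. Two auxiliary proofs are in the appendix.

\paragraph{Related Work}
After~\cite{ZBET}, the closest work concerns the approximability of Thiele rules. Feige~\cite{Feige} established the threshold $1-1/e$ for maximum coverage, and Dudycz et al.~\cite{DMMS} found the threshold for geometrically dominant rules. Barman, Fawzi and Ferm\'e~\cite{BFF} introduced the Poisson concavity ratio, achieved it for all Thiele rules, and proved it optimal when the weights tend to zero. We use their algorithm, and our Lemma~\ref{lem:base} is a variant of the reduction in these three papers. Like Feige, Lov\'asz and Tetali~\cite{FLT}, we analyze it for all budgets at once. These reductions separate a high optimum from a low one, but do not name an optimal committee in either case. RCE requires a given committee to be \emph{exactly} optimal, and our contribution is to plant such a committee without losing any of the gap.

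Aziz et al.~\cite{Aziz} proved hardness of PAV by a reduction from \textsc{Independent Set}. Both~\cite{ZBET} and our Section~\ref{sec:exact} build on their use of edge voters with equalized approval counts. Sonar, Dey and Misra~\cite{SDM} showed that, for Chamberlin--Courant, verifying a winning committee is $\coNP$-complete and deciding whether a candidate belongs to one is $\Theta_2^p$-complete. The Boolean hierarchy is due to Cai et al.~\cite{Cai}, and the parity method that we use to prove hardness goes back to Wagner~\cite{Wagner}. Frei, Hemaspaandra and Rothe~\cite{FHR} use related classes to study the stability of graph parameters.

Other models of changing ballots include multistage committee elections~\cite{BFK} and the robustness radius~\cite{FGK}. Changing inputs have also been studied in set cover reoptimization~\cite{JMS} and in submodular maximization with bounded recourse~\cite{Dutting}. The task there is to find a good new solution, rather than to decide whether an optimal one lies near the old one.

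\section{Preliminaries}
We write $[j]=\{1,\dots,j\}$ and $z_+=\max\{z,0\}$. Our notation for elections follows~\cite{ZBET}.

\paragraph{Elections and Rules}
An election $E=(C,V)$ has a set $C$ of $m$ candidates and a list $V=(v_1,\dots,v_n)$ of non-empty ballots $v_i\subseteq C$. A \emph{committee} is a set of $k$ candidates. A Thiele rule $\RRR$ is given by a non-increasing, polynomial-time computable weight function $\lambda:\NN^+\to\mathbb Q\cap[0,1]$ with $\lambda(1)=1$. Put $\varphi(j)=\lambda(1)+\dots+\lambda(j)$ and $\score^E(W)=\sum_i\varphi(|v_i\cap W|)$. A committee \emph{wins} if it attains the largest score of any committee, which we denote by $\opt(E)$. AV, PAV and CCAV have weights $(1,1,1,\dots)$, $(1,\frac12,\frac13,\dots)$ and $(1,0,0,\dots)$, respectively.

For a rule other than AV, let $s$ be the largest index with $\lambda(s)=1$, and let $\beta=1-\lambda(s+1)>0$. For AV, let $s=\infty$. A rule is \emph{geometrically dominant}~\cite{DMMS} if $\lambda(j)\lambda(j+2)\ge\lambda(j+1)^2$ for all $j$.

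\paragraph{The Poisson Concavity Ratio}
Let $\Poi(z)$ be a Poisson variable with mean $z$. Define
\[
\Phi(z)=\Ex\,\varphi(\Poi(z)),\qquad \alpha=\inf_{x\in\NN^+}\frac{\Phi(x)}{\varphi(x)}.
\]
AV has $\alpha=1$. Every other rule has $\alpha<1$, because $\Phi(s)<s=\varphi(s)$. A committee of score at least $\alpha\cdot\opt(E)$ can be computed in polynomial time~\cite[Theorem~1]{BFF}. For geometrically dominant rules, $\lambda$ is convex and $\alpha=\Phi(1)$~\cite{DMMS,BFF}; Appendix~\ref{app:dominant} recalls why.

We use two standard facts about $1$-Lipschitz functions $\psi:\NN\to\mathbb R$. First, the derivative of $\Ex\,\psi(\Poi(z))$ in $z$ is the expectation of $\psi(X+1)-\psi(X)$ for $X=\Poi(z)$. Second, if $Z$ is a sum of independent Bernoulli variables with means $p_i$, then
\begin{equation}\label{eq:lecam}
\bigl|\Ex\,\psi(Z)-\Ex\,\psi(\Poi(\Ex Z))\bigr|\le\sum\nolimits_i p_i^2 .
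\end{equation}
Indeed, a Bernoulli and a Poisson variable of mean $p$ can be coupled so that the former is $1$ whenever the latter is positive. Their expected distance is then $2(p-1+e^{-p})\le p^2$.

\paragraph{Distances}
For committees, $\dist(S,W)=|W\setminus S|$. For elections with the same candidates and voters, $\Dist(E,E')=\sum_i|v_i\mathbin\triangle v_i'|$ counts the approvals that are added or removed.

\begin{lemma}\label{lem:drift}
If $S$ wins in $E$ and $\Dist(E,E')=r$, then $\score^{E'}(S)\ge\opt(E')-r$ and $\score^{E'}(S)\ge(1-r/\opt(E))\cdot\opt(E')$.
\end{lemma}
\begin{proof}
Let $O=\opt(E)$, and suppose that $r_1$ approvals are added and $r_2$ are removed. Then $\opt(E')\le O+r_1$ and $\score^{E'}(S)\ge O-r_2$, which gives the first bound. The second is trivial if $r\ge O$. Otherwise it follows from $(O-r_2)/(O+r_1)=1-r/(O+r_1)\ge1-r/O$.
\end{proof}

\paragraph{Decision Problems}
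An \emph{instance} consists of elections $E$ and $E'$ with the same candidates and voters, a size $k$, a committee $S$ that wins in $E$, and a bound $\ell$. A committee $W$ is \emph{close} if $\dist(S,W)\le\ell$. The problem $\RRR$-RCE asks whether some close committee wins in $E'$. For constants $\gamma\in(0,1]$ and $\eps\in(0,\infty]$ we consider the following relaxation.

\begin{tcolorbox}
$(\gamma,\eps)$-$\RRR$-RCE:\\
\textbf{Input}: An instance with $\Dist(E,E')\le\eps\cdot\opt(E)$.\\
\textbf{Yes}: Some close committee wins in $E'$.\\
\textbf{No}: Every close committee $W$ has $\score^{E'}(W)<\gamma\cdot\opt(E')$.
\end{tcolorbox}

If neither case applies, either answer is allowed. The choice $\gamma=1$, $\eps=\infty$ gives $\RRR$-RCE. We treat the condition that $S$ wins in $E$ as a promise. Our reductions always respect it, and a problem belongs to a class if some language in the class agrees with it on all instances.

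\paragraph{The Boolean Hierarchy}
A language is in $\coBH_j$ if there are $\NP$ languages $A_1\supseteq\dots\supseteq A_j$ such that it consists of the strings lying in an even number of the $A_i$~\cite{Cai}. Thus $\coBH_1=\coNP$ and $\coBH_2=\mathsf{coDP}$. These classes are all distinct unless the polynomial hierarchy collapses~\cite{Kadin}.

\section{A Threshold for Thiele Rules}\label{sec:threshold}
Throughout this section $\ell\ge0$ is fixed. We begin with the algorithm (Section~\ref{sec:alg}) and the construction behind our reductions (Section~\ref{sec:plant}). We apply the construction to geometrically dominant rules in Section~\ref{sec:dominant} and to arbitrary rules in Section~\ref{sec:beyond}.

\subsection{Tractability up to the Threshold}\label{sec:alg}

\begin{proposition}\label{prop:alg}
For every Thiele rule $\RRR$ and fixed $\ell$, if $\gamma\le\max\{\alpha,1-\eps\}$, then $(\gamma,\eps)$-$\RRR$-RCE is solvable in polynomial time.
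\end{proposition}
\begin{proof}
There are polynomially many close committees, so we can compute their best score $a$ in $E'$. We also compute a committee $W$ with $\score^{E'}(W)\ge\alpha\cdot\opt(E')$, and accept if and only if $a\ge\score^{E'}(W)$. Every yes-instance is accepted. If we accept, then $a\ge\alpha\cdot\opt(E')$, and Lemma~\ref{lem:drift} gives $a\ge\score^{E'}(S)\ge(1-\eps)\opt(E')$. Hence the input is not a no-instance.
\end{proof}

\subsection{Planting the Incumbents}\label{sec:plant}
We start from an election in which either some committee gives every voter exactly $x$ representatives, or no committee does noticeably better than giving a voter $\Poi(x)$ representatives. We add incumbents who give a voter roughly $\Poi(x)$ representatives, independently of her other approvals. Sums of independent Poisson variables are Poisson, so in the second case mixing incumbents with other candidates gains almost nothing. We will show that the gain is small even \emph{per replaced member}. A small bonus then makes the incumbents exactly optimal.

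\paragraph{Weighted Voters}
We describe our elections using rational voter weights, and we allow empty ballots. The total weight and a common denominator $Q$ of the weights will be polynomially bounded. Moreover, each $d\in S$ will have a voter of positive weight whose ballot is $\{d\}$ in both elections.

To obtain ordinary elections, replace a voter of weight $w$ by $Qw$ copies. Then give every voter a fresh candidate whom she alone approves, in both elections. If a committee contains $j$ fresh candidates, deleting them loses at most $j$ points. Refilling it with $j$ members of $S$ then gains at least $j$ points, and the result is no farther from $S$. Fresh candidates can therefore be ignored: the score of $S$, both optima, the best score of a close committee, and $\Dist(E,E')$ are all simply multiplied by $Q$.

\paragraph{Bases}
A \emph{base of degree $x$} is an election $(C_0,V_0)$, possibly with empty ballots, together with an integer $k$ such that each candidate is approved by exactly an $x/k$ fraction of the voters. Let $v$ be the ballot of a uniformly random voter. Call $\psi:\NN\to\mathbb R$ \emph{admissible} if its increments are non-increasing and lie in $[0,1]$. The base is
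\begin{itemize}
\item \emph{perfect} if some $T\subseteq C_0$ of size $k$ satisfies $|v\cap T|=x$ for all voters;
\item \emph{$\delta$-Poisson} if $\Ex\,\psi(|v\cap T|)\le\Ex\,\psi(\Poi(x|T|/k))+\delta$ for all admissible $\psi$ and all $T\subseteq C_0$ with $|T|\le k$.
\end{itemize}
The following lemma is proved in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:base}
Fix $x,K\in\NN^+$ and $\delta>0$. There is a polynomial-time map from Boolean formulas to bases of degree $x$ with $K\mid k$ that sends satisfiable formulas to perfect bases and unsatisfiable formulas to $\delta$-Poisson bases.
\end{lemma}

\paragraph{Incumbents}
Take a base of degree $x$ and a constant $L\ge x$ that divides $k$. Let $S$ be a set of $k$ new candidates, split into $L$ blocks of equal size, and let $C=C_0\cup S$. Draw a random set $U\subseteq S$, independently of $v$: each block independently contributes one uniformly random member with probability $x/L$, and nobody otherwise. Each $d\in S$ lies in $U$ with probability $x/k$. For $W\subseteq C$ define
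\[
f(W)=\Ex\,\varphi\bigl(|W\cap(v\cup U)|\bigr).
\]
Given a committee $W$, we always write $y=|W\setminus S|/k$, $Y=|v\cap W|$ and $Z=|U\cap W|$. The variables $Y$ and $Z$ are independent, $f(W)=\Ex\,\varphi(Y+Z)$, and
\[
\Ex Y=\Ex|U\setminus W|=xy,\qquad \Ex Z=x(1-y).
\]

\begin{lemma}\label{lem:plant}
Let $\eta\in(0,1)$, $\delta=\eta^2/(3x^2)$ and $L\ge x^2/\delta$. Then $|f(S)-\Phi(x)|\le\delta$, and every committee $W$ satisfies:
\begin{enumerate}
\item[(a)] $f(W)\le f(S)+x^2y^2$;
\item[(b)] $f(W)\le f(S)+\eta y$, if the base is $\delta$-Poisson;
\item[(c)] $f(W)\le f(S)+(1-\alpha+\eta)y$, if $x=1$ and the rule is geometrically dominant.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $Z$ is a sum of $L$ independent Bernoulli variables with means at most $x/L$. Hence the error in~\eqref{eq:lecam} is at most $x^2/L\le\delta$. Taking $W=S$ gives $|f(S)-\Phi(x)|\le\delta$.

(a) Let $\mu=\Ex\,\lambda(|U|+1)$. Conditioned on $d\in U$, the size of $U$ is distributed as $1+\Bin(L-1,x/L)$, which is stochastically smaller than the unconditioned $1+|U|$. As $\lambda$ is non-increasing, removing the members of $S\setminus W$ loses
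\[
f(S)-f(W\cap S)\ge\sum_{d\in S\setminus W}\frac xk\,\Ex\bigl[\lambda(|U|)\bigm| d\in U\bigr]\ge xy\mu .
\]
By concavity of $\varphi$ and independence, adding the members of $W\setminus S$ then gains
\[
f(W)-f(W\cap S)\le\Ex[Y\lambda(Z+1)]=xy\,\Ex\,\lambda(Z+1)\le xy\bigl(\mu+\Pr[Z\ne|U|]\bigr).
\]
Since $\Pr[Z\ne|U|]\le\Ex|U\setminus W|=xy$, claim (a) follows.

(b) The function $\psi(j)=\Ex\,\varphi(j+\Poi(x(1-y)))$ is admissible. Applying first~\eqref{eq:lecam} for each value of $Y$ and then the $\delta$-Poisson property, we get
\[
f(W)\le\Ex\,\psi(Y)+\delta\le\Ex\,\psi(\Poi(xy))+2\delta=\Phi(x)+2\delta\le f(S)+3\delta .
\]
Together with (a), this gives $f(W)-f(S)\le\min\{x^2y^2,3\delta\}\le xy\sqrt{3\delta}=\eta y$.

(c) As in (a), $f(W)\le\Ex[\varphi(Z)+y\lambda(Z+1)]$. The function inside the expectation equals $(1-y)\varphi(Z)+y\varphi(Z+1)$, so it is $1$-Lipschitz. By~\eqref{eq:lecam},
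\[
f(W)\le h(y)+\delta,\qquad\text{where } h(y)=\Phi(1-y)+y\,\Phi'(1-y).
\]
Since $\lambda$ is non-increasing and convex, $\Phi''\le0$ and $\Phi'''\ge0$. Therefore $h''(y)=-\Phi''(1-y)+y\,\Phi'''(1-y)\ge0$. As $h(0)=\Phi(1)=\alpha$ and $h(1)=1$, we obtain $h(y)\le\alpha+(1-\alpha)y$. Using (a) again,
\[
f(W)-f(S)-(1-\alpha)y\le\min\{y^2,2\delta\}\le\eta y.\qedhere
\]
\end{proof}

\paragraph{The Two Elections}
Fix positive rationals $\theta$, $\rho$ and $\eta<1$, and take $\delta$ and $L$ as in Lemma~\ref{lem:plant}. Obtain a base from Lemma~\ref{lem:base}, with $K$ a multiple of $L$ that is at least $\ell x^2/\eta$. The voters form four groups.
\begin{enumerate}
\item For each voter of the base, with ballot $v$, and each possible value $u$ of $U$, a voter of weight $\Pr[U=u]/|V_0|$ approves $v\cup u$.
\item For each $c\in C$, a voter of weight $\theta/k$ approves $\{c\}$.
\item For each $d\in S$, a voter of weight $\eta/k$ approves $\{d\}$.
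\item For each $d\in S$, a voter of weight $\rho/k$ approves $\{d\}$ in $E$ and nobody in $E'$.
\end{enumerate}
The set $U$ takes at most $(k+1)^L$ values, with probabilities that are multiples of $k^{-L}$, so the construction has polynomial size. We have $\Dist(E,E')=\rho$, and every committee $W$ satisfies
\begin{equation}\label{eq:scores}
\score^{E'}(W)=f(W)+\theta+\eta(1-y),\qquad \score^{E}(W)=\score^{E'}(W)+\rho(1-y).
\end{equation}

\begin{lemma}\label{lem:gap}
If the base is $\delta$-Poisson, then $S$ wins in $E'$. If it is perfect, then every close committee $W$ satisfies
\[
\frac{\score^{E'}(W)}{\opt(E')}\le\frac{\Phi(x)+\theta+2\eta}{\varphi(x)+\theta}.
\]
\end{lemma}
\begin{proof}
The first statement follows from~\eqref{eq:scores} and Lemma~\ref{lem:plant}(b). A close committee has $y\le\ell/k\le\eta/x^2$, so $x^2y^2\le\eta y$. By Lemma~\ref{lem:plant}(a), its score in $E'$ is at most that of $S$, which is at most $\Phi(x)+\theta+2\eta$. In a perfect base, the committee $T$ has score $\varphi(x)+\theta$.
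\end{proof}

It remains to choose the constants so that $S$ wins in $E$ and the change is small enough.

\subsection{Hardness for Geometrically Dominant Thiele Rules}\label{sec:dominant}

\begin{theorem}\label{thm:dominant}
Let $\RRR$ be geometrically dominant. For every fixed $\ell$, every $\eps>0$ and every $\gamma>\max\{\alpha,1-\eps\}$, the problem $(\gamma,\eps)$-$\RRR$-RCE is $\coNP$-hard.
\end{theorem}
\begin{proof}
Take $x=1$, so that $\Phi(x)=\alpha<1$ and $\varphi(x)=1$. As $\theta$ ranges over $(0,\infty)$, the ratio $(\alpha+\theta)/(1+\theta)$ ranges over $(\alpha,1)$. Choose a rational $\theta$ for which it lies strictly between $1-\eps$ and $\gamma$. Then choose $\eta$ so small that
\[
\frac{\alpha+\theta+2\eta}{1+\theta}<\gamma\qquad\text{and}\qquad\frac{1-\alpha+\eta}{1+\theta}\le\eps,
\]
and choose a rational $\rho\in[1-\alpha,\,1-\alpha+\eta]$.

By~\eqref{eq:scores} and Lemma~\ref{lem:plant}(c), $S$ wins in $E$. Its score there is at least $\alpha-\delta+\theta+\eta+\rho\ge1+\theta$, so $\Dist(E,E')=\rho\le\eps\cdot\opt(E)$. By Lemmas~\ref{lem:base} and~\ref{lem:gap}, unsatisfiable formulas give yes-instances and satisfiable formulas give no-instances.
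\end{proof}

\subsection{Beyond Geometrically Dominant Thiele Rules}\label{sec:beyond}
If the change may be large, the same construction works for all rules.

\begin{proposition}\label{prop:large}
For every Thiele rule $\RRR$, fixed $\ell$, $\eps\ge1$ and $\gamma>\alpha$, the problem $(\gamma,\eps)$-$\RRR$-RCE is $\coNP$-hard.
\end{proposition}
\begin{proof}
Choose $x$ with $\Phi(x)<\gamma\varphi(x)$. Choose $\theta=\eta$ so small that the bound in Lemma~\ref{lem:gap} is below $\gamma$, and let $\rho=x^2$. Since $x^2y^2\le\rho y$, Lemma~\ref{lem:plant}(a) and~\eqref{eq:scores} show that $S$ wins in $E$. Moreover, $\Dist(E,E')=\rho\le\opt(E)$. Lemmas~\ref{lem:base} and~\ref{lem:gap} complete the proof.
\end{proof}

For small changes we use incumbents who give every voter of the base exactly $s$ representatives.

\begin{proposition}\label{prop:small}
For every Thiele rule $\RRR$ other than AV there is an $\eps_\lambda>0$ such that $(\gamma,\eps)$-$\RRR$-RCE is $\coNP$-hard for every fixed $\ell$, $\eps\le\eps_\lambda$ and $\gamma>1-\eps$.
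\end{proposition}
\begin{proof}
Let $\delta=\frac\beta2\Pr[\Poi(1/2)>s]$ and $\eps_\lambda=\delta/(\delta+s)$. Apply Lemma~\ref{lem:base} with $x=s$ and $K=2s(\ell+1)$, and define $S$, $U$ and $f$ with $L=s$. Now $|U|=s$ always, so $f(S)=s$, while $f(W)\le\Ex[Y+Z]=s$ for every committee $W$. We claim that
\begin{equation}\label{eq:small}
f(W)\le s-\delta y
\end{equation}
holds for all close committees, and for all committees if the base is $\delta$-Poisson.

We use the bound $\varphi(j)\le j-\beta(j-s)_+$. Suppose first that $y\le1/(2s)$, as is the case for close committees. Then $\Pr[Z=s]\ge1-sy\ge1/2$, so
\[
f(W)\le s-\beta\,\Ex Y\cdot\Pr[Z=s]\le s-\beta sy/2\le s-\delta y .
\]
If $y>1/(2s)$ and the base is $\delta$-Poisson, then
\[
f(W)\le\Ex Z+\Ex\,\varphi(Y)\le s(1-y)+\Phi(sy)+\delta\le s-\beta\Pr[\Poi(sy)>s]+\delta\le s-\delta .
\]
This proves the claim.

Choose a rational $\eps'\in(1-\gamma,\eps)$ and a rational $\theta>0$ with $(1-\eps')s+\theta<\gamma(s+\theta)$. Let $E$ consist of voter groups 1 and 2 only. Then $S$ wins in $E$ with score $s+\theta$. In $E'$, an $\eps'$ fraction of the weight of each voter in group 1 withdraws all approvals of members of $S$. Thus $\Dist(E,E')=\eps's\le\eps\cdot\opt(E)$, and
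\[
\score^{E'}(W)=(1-\eps')f(W)+\eps'\,\Ex\,\varphi(Y)+\theta .
\]
Whenever~\eqref{eq:small} holds, $\score^{E'}(W)-\score^{E'}(S)\le(\eps's-(1-\eps')\delta)y\le0$. So $S$ wins in $E'$ if the base is $\delta$-Poisson. If the base is perfect, then $\opt(E')\ge s+\theta$, whereas close committees score at most $(1-\eps')s+\theta<\gamma(s+\theta)$.
\end{proof}

Combining Proposition~\ref{prop:alg} with the three reductions gives our first main result.

\begin{theorem}\label{thm:threshold}
Fix a Thiele rule $\RRR$, an integer $\ell\ge0$, $\gamma\in(0,1]$ and $\eps\in(0,\infty]$. If $\gamma\le\max\{\alpha,1-\eps\}$, then $(\gamma,\eps)$-$\RRR$-RCE is solvable in polynomial time. Otherwise it is $\coNP$-hard, provided that $\eps\ge1$, or $\eps\le\eps_\lambda$, or $\RRR$ is geometrically dominant. In particular, when the change is unrestricted, the threshold is $\alpha$ for every Thiele rule.
\end{theorem}

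In all three reductions approvals are only removed, and $S$ itself wins in the yes-instances.

\section{Exact Complexity for Few Changes}\label{sec:exact}
For fixed $\ell$, RCE is in $\coNP$, since a no-instance is certified by a committee that beats all close ones. We now let $\ell$ be part of the input. For fixed $r\in\NN^+$ and $b\in\NN^+\cup\{\infty\}$, let $\RRR$-RCE$[b,r]$ be the restriction to instances in which $\Dist(E,E')\le r$ and all ballots have size at most $b$. Let $q$ be the least common denominator of the weights $\lambda(j)$ with $j\le b$, and put $q=\infty$ if there is none.

\subsection{Membership}
Knowing an old winner confines the new optimum to $qr+1$ possible values.

\begin{proposition}\label{prop:member}
If $q<\infty$, then $\RRR$-RCE$[b,r]$ is in $\coBH_{2qr}$.
\end{proposition}
\begin{proof}
For a committee $W$, the number $g(W)=q\,(\score^{E'}(W)-\score^{E'}(S))$ is an integer. Define the \emph{rank} of $W$ as $2g(W)$ if $W$ is close and $2g(W)-1$ otherwise. Let $t$ be the largest rank. It is attained by a winner of $E'$, and it is even if and only if some winner is close. Since $S$ has rank $0$, Lemma~\ref{lem:drift} gives $0\le t\le2qr$.

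For $i\in[2qr]$, let $A_i$ be the set of inputs that have a committee of rank at least $i$. These languages are nested and in $\NP$, and the instance lies in exactly $t$ of them.
\end{proof}

\subsection{Hardness}
We show that all of these ranks can be realized. Zech et al.\ handle rules with $s>1$ by adding $s-1$ universally approved candidates. These belong to every winning committee, which limits their result to $\ell\le k-s$. We avoid such candidates by penalizing every $(s+1)$-set that contains a forbidden pair.

\begin{proposition}\label{prop:hard}
If $s<b<\infty$, then $\RRR$-RCE$[b,r]$ is $\coBH_{2qr}$-hard, even for $\ell=k-1$. For every fixed $a\in\NN^+$, this remains true if every yes-instance has a winner within distance $k^{1/a}$ of $S$.
\end{proposition}
\begin{proof}
Let $M=qr$ and let $A_1\supseteq\dots\supseteq A_{2M}$ be in $\NP$. Suppose that the input string lies in exactly $t$ of these languages. We construct an instance whose answer is yes if and only if $t$ is even.

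The usual reduction from 3-SAT to \textsc{Independent Set}, followed by padding with isolated vertices, gives an integer $\kappa$ and graphs $G_1,\dots,G_{2M}$ with the following properties. The independence number of $G_i$ is at most $\kappa$, with equality if and only if $i\le t$. Also, each $G_i$ has $b$ designated isolated vertices, its \emph{markers}. Every independent set of size $\kappa$ in $G_i$ contains all markers. Let $G_0$ be the edgeless graph on $\kappa$ vertices, $b$ of which are markers.

\emph{Candidates.} Let $D_0$ and $D_1$ be sets of $\kappa^a$ new vertices each, and let $o$ be one more vertex. Form a graph $H$ from the disjoint union of $G_0,\dots,G_{2M},D_0,D_1,\{o\}$ by adding all edges
\begin{itemize}
\item between $G_i$ and $G_j$ for $i\ne j$, and between $D_0$ and $D_1$;
\item between $G_i$ and $D_1$ for even $i$, and between $G_i$ and $D_0$ for odd $i$;
\item between $o$ and the other vertices.
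\end{itemize}
The candidates are the vertices of $H$. Let $k=\kappa+\kappa^a$ and $\ell=k-1$. A committee is independent in $H$ if and only if, for some $i$, it consists of $\kappa$ independent vertices of $G_i$ and all of $D_{i\bmod2}$. We say that it has \emph{type} $i$. The types that occur are $0,\dots,t$. Let $S$ be the unique committee of type $0$.

\emph{Voters.} By minimality of $q$, the integers $q=q\lambda(1),q\lambda(2),\dots,q\lambda(b)$ have greatest common divisor $1$. Hence there are integer constants $z_1,\dots,z_b$ with $\sum_jz_j\varphi(j)=1/q$. Fix a vertex $d$ of $G_0$. There are four groups of voters.
\begin{enumerate}
\item For each $i\in\{0,\dots,2M\}$ and $j\in[b]$, there are $\lceil i/2\rceil z_j+M|z_j|\ge0$ voters who approve the first $j$ markers of $G_i$.
\item There are $r$ voters who approve $\{d,o\}$ in $E$ and $\{o\}$ in $E'$.
\item For each $(s+1)$-set $B$ of candidates that contains an edge of $H$, there are $w$ voters who approve $B$.
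\item For each other $(s+1)$-set $B$ and each $c\in B$, there are $w$ voters who approve $\{c\}$.
\end{enumerate}
Here $w$ is a constant such that $w\beta$ exceeds $b$ times the number of voters in groups 1 and 2. All ballots have size at most $b$, and $\Dist(E,E')=r$.

\emph{Scores.} The voters created for a set $B$ give a committee $W$ exactly $w|W\cap B|$ points, except that they give $w\beta$ fewer if $B\subseteq W$ and $B$ contains an edge. The sum $\sum_B|W\cap B|=k\binom{m-1}{s}$ does not depend on $W$. Since $k\ge s+1$, every committee that is not independent loses at least $w\beta$ points relative to $S$ in groups 3 and 4. Groups 1 and 2 cannot make up for this. Thus all winners of $E$ and $E'$ are independent.

A committee of type $i$ contains all markers of $G_i$ and no other markers. From group 1 it receives $\lceil i/2\rceil/q+M\sum_j|z_j|\varphi(j)$ points. Up to a common additive constant, its score in $E'$ is therefore $\lceil i/2\rceil/q$. The same holds in $E$, except that $S$ receives $r$ more points. As $\lceil i/2\rceil/q\le M/q=r$, the committee $S$ wins in $E$.

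If $t$ is even, a committee of type $t$ wins in $E'$. It contains $D_0$, so its distance from $S$ is at most $\kappa\le\min\{\ell,k^{1/a}\}$. If $t$ is odd, then $\lceil i/2\rceil<\lceil t/2\rceil$ for all $i<t$. Every winner of $E'$ then has type $t$ and is disjoint from $S$.
\end{proof}

We arrive at our second main result.

\begin{theorem}\label{thm:exact}
Fix a Thiele rule $\RRR$, $r\in\NN^+$ and $b\in\NN^+\cup\{\infty\}$. If $b\le s$, then $\RRR$-RCE$[b,r]$ is solvable in polynomial time. Otherwise it is $\coBH_{2qr}$-complete if $q<\infty$, and $\coBH_j$-hard for every $j$ if $q=\infty$. The hardness results hold even for $\ell=k-1$.
\end{theorem}
\begin{proof}
If $b\le s$, the rule agrees with AV on all permitted elections, and RCE is tractable for AV~\cite[Proposition~3.1]{ZBET}. For finite $b>s$, combine Propositions~\ref{prop:member} and~\ref{prop:hard}. For $b=\infty$, apply Proposition~\ref{prop:hard} with a large finite ballot size. As this size grows, the least common denominator reaches $q$ if $q<\infty$, and tends to infinity otherwise.
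\end{proof}

For CCAV, the problem with $r$ changes is thus $\coBH_{2r}$-complete, with or without a bound $b\ge2$ on the ballot size. For PAV and finite $b\ge2$, the level is $2r\cdot\mathrm{lcm}(1,\dots,b)$. Zech et al.\ remark that they do not claim $\coNP$-completeness. By Theorem~\ref{thm:exact}, RCE with a single change is also $\NP$-hard for every Thiele rule other than AV, so it is not in $\coNP$ unless $\NP=\coNP$.

\section{Parameterized Complexity Results}\label{sec:param}

\subsection{Committee Size}
Define $\coBH_j(\Wone)$ like $\coBH_j$, using nested problems in $\Wone$. The $\mathsf{coW[1]}$-hardness in~\cite{ZBET} concerns the level $j=1$.

\begin{proposition}
If $s<b<\infty$, then $\RRR$-RCE$[b,r]$ parameterized by $k$ is $\coBH_{2qr}(\Wone)$-complete under fpt-reductions.
\end{proposition}
\begin{proof}
For hardness, obtain the graphs $G_i$ in Proposition~\ref{prop:hard} from the $\Wone$-complete problem \textsc{Multicolored Independent Set}~\cite{FHRV}, with each color class made a clique. Then $\kappa$, and hence $k$, is bounded by a computable function of the original parameter.

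For membership, we show that the problems $A_i$ in Proposition~\ref{prop:member} are in $\Wone$. By~\cite{CFG}, it suffices to give a nondeterministic random access machine that performs deterministic polynomial-time preprocessing, followed by a number of steps bounded by a computable function of $k$, on polynomially bounded numbers. Newton's interpolation formula gives integers $c_1,\dots,c_b$ with $q\varphi(j)=\sum_{h=1}^b c_h\binom jh$ for $0\le j\le b$. Hence
\[
q\cdot\score^{E'}(W)=\sum_{B\subseteq W,\ 1\le|B|\le b}c_{|B|}\,n_B,
\]
where $n_B$ counts the voters who approve all of $B$ in $E'$. We tabulate the terms $c_{|B|}n_B$, guess $k$ distinct candidates, and compute their rank with $O(k^b)$ look-ups and additions.
\end{proof}

Time $m^{O(k)}$, up to polynomial factors, suffices to solve RCE exactly. Above the threshold, a tolerance does not improve on this by more than a constant factor in the exponent.

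\begin{proposition}
Assume the (randomized) Gap Exponential Time Hypothesis. In each hard case of Theorem~\ref{thm:threshold}, no algorithm solves $(\gamma,\eps)$-$\RRR$-RCE on instances $I$ in time $F(k)\cdot|I|^{o(k)}$, for any function $F$.
\end{proposition}
\begin{proof}
Manurangsi~\cite[Theorem~9]{Man} proves this lower bound for the label cover problem of Appendix~\ref{app:base}, for all fixed $t\ge2$ and $\zeta>0$. There, $k$ is the number of vertices and the number of colors is unrestricted. To make the number of colors a constant $R$, take a polynomial-size family of hash functions into $[R]$ with collision probability at most $1/R$~\cite{CW}. Replace every edge by one copy per hash function, and compose its maps with that function. This preserves regularity and strong satisfiability, and raises $\zeta$ by at most $t^2/R$. From this point on, our reductions run in polynomial time and multiply $k$ by a constant.
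\end{proof}

\subsection{Number of Voters}
Winner determination for Thiele rules is known to be fixed-parameter tractable in $n$~\cite{BFNST}. To obtain the same for RCE, we add a tie-breaking term to the standard integer program for these rules (see, e.g.,~\cite{Peters}).

\begin{proposition}
For every Thiele rule $\RRR$, an instance $I$ of $\RRR$-RCE can be solved in time $(n+1)^{O(n^2)}\cdot|I|^{O(1)}$.
\end{proposition}
\begin{proof}
Let $Q$ be the product of the denominators of $\lambda(1),\dots,\lambda(k)$; it has polynomially many bits. Using binary variables $x_c$ for $c\in C$ and $y_{ij}$ for $i\in[n]$, $j\in[k]$, maximize
\[
(k+1)Q\sum_{i,j}\lambda(j)y_{ij}+\sum_{c\in S}x_c
\quad\text{subject to}\quad
\sum_{c}x_c=k,\qquad\sum_jy_{ij}=\sum_{c\in v_i'}x_c\quad(i\in[n]).
\]
As $\lambda$ is non-increasing, the best value for a committee $W$ is $(k+1)Q\cdot\score^{E'}(W)+|W\cap S|$. Distinct scores differ by at least $1/Q$, so an optimal solution describes a winner of $E'$ that is nearest to $S$. Eisenbrand and Weismantel~\cite{EW} show that a program with binary variables and $h\ge2$ equations with coefficients in $\{-1,0,1\}$ can be solved in time $h^{O(h^2)}$ times a polynomial in its size. Here $h=n+1$.
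\end{proof}

\section{Conclusion}
For a fixed number of replacements and unrestricted change, the dichotomy for RCE is the endpoint of a threshold at the Poisson concavity ratio. For PAV and CCAV we determined the threshold for every relative amount of change: unless $\mathsf P=\NP$, one cannot improve on the better of keeping the old committee and approximating from scratch. For a fixed number of changes and bounded ballots, we located the exact problem in the Boolean hierarchy.

We have not determined the threshold for $\eps_\lambda<\eps<1$ when the rule is not geometrically dominant. Our algorithm also needs $\ell$ to be fixed, and the threshold may be lower when $\ell$ is a constant fraction of $k$. Both questions are natural next steps.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}
A \emph{label cover} instance consists of a regular $t$-uniform hypergraph (parallel edges are allowed), a set $\Sigma$ of labels, a set $[R]$ of colors, and maps $\pi_{e,1},\dots,\pi_{e,t}:\Sigma\to[R]$ for each edge $e=(w_1,\dots,w_t)$. A labeling $\sigma$ of the vertices \emph{strongly satisfies} $e$ if the $t$ colors $\pi_{e,i}(\sigma(w_i))$ are all equal, and \emph{weakly satisfies} $e$ if some two of them are equal. For all $t\ge2$ and $\zeta>0$ there is a constant $R$ for which it is $\NP$-hard to distinguish the following cases (\cite{Feige}; see~\cite[Proposition~3.2]{BFF}):
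\begin{itemize}
\item[(i)] some labeling strongly satisfies all edges;
\item[(ii)] no labeling weakly satisfies more than a $\zeta$ fraction of the edges.
\end{itemize}

Choose integers $t\ge\max\{2,x,2x^2/\delta\}$ and $J\ge8xt/\delta^2$, and choose $\zeta\le\delta^2/(8xJ^2)$. Put $p=x/t$. Taking $K$ disjoint copies of an instance preserves both cases, so we may assume that the number $k$ of vertices is divisible by $K$.

The candidates are the pairs $(w,a)$ of a vertex and a label. There is one voter for each edge $e=(w_1,\dots,w_t)$ and each tuple $(X_1,\dots,X_R)$ of $x$-element subsets of $[t]$. She approves the candidates $(w_i,a)$ with $i\in X_{\pi_{e,i}(a)}$. The election has polynomial size. Each vertex lies in a $t/k$ fraction of the edges, so each candidate is approved by a fraction $(t/k)p=x/k$ of the voters.

In case (i), let $T$ consist of the pairs $(w,\sigma(w))$. On each edge these pairs have a common color $c$, so every voter approves exactly $|X_c|=x$ of them. The base is perfect.

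In case (ii), fix a set $T$ of $yk\le k$ candidates and an admissible function $\psi$, extended piecewise linearly. Let $Y=|v\cap T|$, and let $j_e$ be the number of members of $T$ whose vertex lies in $e$. For a uniformly random edge, $\Ex\,j_e=ty$. Call $e$ \emph{bad} if two of these members lie at different vertices and receive the same color on $e$.

We first bound the fraction of bad edges. Label each vertex with a uniformly random label among those it has in $T$, or arbitrarily if it has none. A bad edge with $j_e\le J$ is weakly satisfied with probability at least $J^{-2}$, so at most a $\zeta J^2$ fraction of the edges are of this kind. By Markov's inequality, $\Pr[j_e>J]\le t/J$. Hence
\[
\Pr[e\text{ is bad}]\le\zeta J^2+t/J\le\delta^2/(4x).
\]

Now condition on the edge $e$ of the random voter, and let $B_e$ have distribution $\Bin(j_e,p)$. Suppose that $e$ is not bad, and group its $j_e$ candidates by color. Each group lies at a single vertex. The voter therefore approves all of the group with probability $p$ and none of it otherwise, independently across groups. If $\xi_1,\dots,\xi_g$ are independent Bernoulli variables of mean $p$, then $\xi_1+\dots+\xi_g$ is the average of $g\xi_1,\dots,g\xi_g$. By concavity, $\Ex\,\psi(z+g\xi_1)\le\Ex\,\psi(z+\xi_1+\dots+\xi_g)$ for all $z\ge0$. Applying this to one group at a time gives
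\[
\Ex[\psi(Y)\mid e]\le\Ex\,\psi(B_e).
\]
If $e$ is bad, we still have $\Ex[Y\mid e]=pj_e$. Jensen's inequality and the Lipschitz property give
\[
\Ex[\psi(Y)\mid e]\le\psi(pj_e)\le\Ex\,\psi(B_e)+\Ex|B_e-pj_e|\le\Ex\,\psi(B_e)+\sqrt{pj_e}.
\]

Let $\Psi(z)=\Ex\,\psi(\Poi(z))$, which is concave. By~\eqref{eq:lecam}, $\Ex\,\psi(B_e)\le\Psi(pj_e)+p^2j_e$. We average over $e$, using Jensen's inequality for $\Psi$ and the Cauchy--Schwarz inequality for the bad edges:
\[
\Ex\,\psi(Y)\le\Psi(xy)+\frac{x^2y}{t}+\sqrt{xy\cdot\Pr[e\text{ is bad}]}\le\Psi(xy)+\delta .
\]
Thus the base is $\delta$-Poisson.\qed

\subsection{The Ratio of a Geometrically Dominant Rule}\label{app:dominant}
Let $\lambda$ be geometrically dominant. It is convex, because $\lambda(j)+\lambda(j+2)\ge2\sqrt{\lambda(j)\lambda(j+2)}\ge2\lambda(j+1)$. If some weight is zero, the defining inequality forces $\lambda(2)=0$, and the rule is CCAV. Otherwise the ratios $\lambda(j+1)/\lambda(j)$ are non-decreasing. In both cases $\lambda(i+j)\ge\lambda(i+1)\lambda(j)$ for $i\ge0$ and $j\ge1$, and so $\varphi(i+j)-\varphi(i)\ge\lambda(i+1)\varphi(j)$.

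Substitute independent variables $\Poi(x)$ and $\Poi(1)$ for $i$ and $j$, where $x\in\NN$. By convexity of $\lambda$,
\[
\Phi(x+1)-\Phi(x)\ge\Ex\,\lambda(\Poi(x)+1)\cdot\Phi(1)\ge\lambda(x+1)\,\Phi(1).
\]
Summing these inequalities gives $\Phi(x)\ge\varphi(x)\Phi(1)$ for all $x\in\NN^+$. Hence $\alpha=\Phi(1)$.\qed

\end{document}
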